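# Inverse Scale Spaces Find Subnetworks of Logarithmic Size in Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** DessiLBI, proposed by Fu et al., trains a dense network together with a sparse companion that evolves in an inverse scale space. In experiments, stopping it early reveals a small subnetwork that performs as well as the dense one. For nonconvex losses, the existing theory gives convergence to a critical point and bounds neither the size nor the loss of this subnetwork. We bound both. Consider a smooth network of $m$ neurons, each with a scalar output weight or gain, trained with weight decay and with randomized Lasso thresholds on these scalars. For fixed accuracy $\varepsilon$ and a fixed dense training budget, DessiLBI activates only $O(\log m)$ neurons with high probability. Within $O(\log^4m)$ iterations, they form a subnetwork whose regularized loss is at most that of dense training plus $\varepsilon$. Restarting the algorithm reduces the size to $O(\varepsilon^{-3}\log(1/\varepsilon))$, whatever the size of the original network. For residual networks the constants do not depend on width, depth, dimension or sample size. No teacher network, incoherence condition or benign landscape is assumed. The proof shows that activating a neuron forces a decrease of the training objective, and the size of this decrease is sharp up to a logarithm.

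## 1 Introduction

Large networks are easier to train than small ones, but small ones are cheaper to use. The usual compromise is *backward selection*: train a dense network and then prune it, as in the search for lottery tickets [2].

Fu et al. [1] proposed *forward selection* instead. Their algorithm, DessiLBI, couples the dense weights $W$ to a parameter $\Gamma$ that starts at zero and gains nonzero entries as training proceeds. They proved that the iterates converge to a critical point. They also observed that the early support of $\Gamma$ is a small and accurate subnetwork. This observation is the reason to use the method, and their theorem does not explain it.

*Must the path of $\Gamma$ contain a small subnetwork that matches dense training?* In linear models, such conclusions rest on a sparse ground truth and on conditions on the design [3, 4]. We show that for neural networks neither is needed.

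The reason is that a neuron is multiplicative in its weights. Activation releases it from part of its weight decay, which raises its exponential growth rate. A neuron of norm $m^{-1/2}$ would then become large within $O(\log m)$ steps, so the network must move during that time. Movement lowers the objective, and this can happen only a limited number of times.

**Contributions.**

1. We bound the number of activated neurons along the whole path by the decrease of the objective, and we prove that the remaining neurons can be deleted at almost no cost (Theorem 1).
2. An observable stopping rule returns $O(\log m)$ neurons after $O(\log^4m)$ iterations (Corollary 1). This applies to residual networks of any width and depth (Proposition 1).
3. Restarts make the size independent of $m$ (Corollary 2). With mini-batches, the guarantee holds for the population risk (Corollary 3).
4. The decrease per activation is optimal up to a logarithm, and the result is false without some tie-breaking (Proposition 2).

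## 2 Related Works

### 2.1 Linearized Bregman Iteration

Osher et al. [3] proved model selection consistency of inverse scale spaces in linear regression. Huang et al. [4] weakened its conditions by variable splitting. Bregman methods for nonconvex problems and sparse training are analyzed in [1, 5, 6, 7, 8], where the theorems concern descent and convergence. Ding et al. [8] apply the splitting to scalar masks, which is close to our use of gates. Heeringa et al. [9] study an inverse scale space flow for shallow networks as a convex problem on measures. To our knowledge, no earlier result bounds both the support and the loss of a Bregman iteration on a nonconvex network with general data.

### 2.2 Finding Compact Networks

**Compression after training.** That small approximating networks exist is classical, by the sampling argument of Maurey and Barron [10]. Ye et al. [11] prune a trained deep network greedily, and Wang et al. [12] study width-independent compressibility. Dedicated compression procedures such as [10, 11] have a better dependence on $\varepsilon$ than ours. Our question is whether a first-order training rule produces such a network by itself.

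**Sparsity from training dynamics.** For general data, the closest result we know is due to Liang et al. [13]. They consider noisy SGD on two-layer ReLU networks in the limit of infinite width and time. They bound the number of distinct neuron directions by twice the number of linear dichotomies of the data, which can be exponential in the dimension. Their sparsity is exact, while ours allows an error $\varepsilon$. In exchange, ours holds at finite width and time, at any depth, and with no dependence on dimension or sample size. Wang [14] shows a related competition among duplicate neurons for a one-neuron teacher.

### 2.3 Sources of the Techniques

Monotonicity of Rayleigh quotients is a known property of homogeneous gradient flows [16], and the multiplicative dynamics of homogeneous neurons is central to [17]. Lemma 2 is a version for the discrete, nonsmooth Bregman step. Converting movement into descent is the "improve or localize" principle [18]. Random Lasso weights appear in [15], and pruning by scalar gains appears in [20].

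## 3 Inverse Scale Spaces and DessiLBI

### 3.1 The Iteration

Let $\mathcal L$ be the loss, $\beta>0$ the weight decay, and $\mu=1/\nu$ the coupling strength. Norms are Euclidean unless marked. Put

$$F(W)=\mathcal L(W)+\frac\beta2\|W\|^2,\qquad \bar{\mathcal L}(W,\Gamma)=F(W)+\frac\mu2\|W-\Gamma\|^2 .$$

Partition the weights into groups $J$, and let $\Omega(\Gamma)=\sum_J\tau_J\|\Gamma^J\|$. Starting from $Z_0=\Gamma_0=0$, DessiLBI is

$$
\begin{aligned}
W_{k+1}&=W_k-\eta\big(\nabla_W\bar{\mathcal L}(W_k,\Gamma_k)+\chi_k\big),\\
Z_{k+1}&=Z_k+\eta\mu(W_k-\Gamma_k),\\
\Gamma_{k+1}^J&=\big(1-\tau_J/\|Z_{k+1}^J\|\big)_+Z_{k+1}^J .
\end{aligned}\tag{1}
$$

In the notation of [1], $\eta=\kappa\alpha$, $Z=\kappa V$ and $\tau_J=\kappa\lambda_J$. The gradient error $\chi_k=\chi_k(W_k)$ is zero for exact gradients. If the functions $\chi_k(\cdot)$ are random, they are independent of the thresholds and we condition on them.

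While $\Gamma=0$, iteration (1) is ordinary training with weight decay $\beta+\mu$. We write $W_k^{\rm dense}$ for the iterates of that training.

### 3.2 Gates and Thresholds

The weights contain $m$ disjoint blocks $\theta^1,\dots,\theta^m$, called *neurons*, and possibly other parameters. Each neuron is a union of groups. One of these groups is a scalar $g^j$, the *gate*, such as an output weight or a channel gain. The other groups are arbitrary: they may be filters or single weights.

Every group that is not a gate has threshold $\tau$. Gate $j$ has threshold

$$\tau_j=\tau X_j^{1/a},\qquad X_1,\dots,X_m\ \text{independent standard exponentials},\quad a\ge2. \tag{2}$$

When $a\gg\log m$, this is a small relative perturbation of equal thresholds.

We use the following notation.

- $S_k$ is the set of neurons whose gate has belonged to the support of $\Gamma$ at some time up to $k$. These neurons have been *activated*.
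- $\widetilde W_k$, the *ticket*, is $W_k$ with $\theta^j$ set to zero whenever gate $j$ is outside the support of $\Gamma_k$. It has at most $|S_k|$ nonzero neurons.
- $y_k\in\mathbb R^m$ is the restriction of $W_k-\Gamma_k$ to the gates.
- $P_k=(W_k,\Gamma_k)$, and $D_k=\frac1{2\eta}\sum_{i<k}\|P_{i+1}-P_i\|^2$.

## 4 Sparsity and Accuracy of DessiLBI

**Assumption 1.** There are constants $R,K>0$ and $\Lambda\ge\beta$ such that the following hold on the ball $\|W\|\le2R$.

(a) $\mathcal L\ge0$, and $\nabla\mathcal L$ is $\Lambda$-Lipschitz.

(b) For each $j$ and $W$, there is a positively 2-homogeneous function $q_j(\cdot;W)$ with $\Lambda$-Lipschitz gradient such that

$$\nabla_{\theta^j}\mathcal L(W)=\nabla q_j(\theta^j;W),\qquad |q_j(\theta;W)-q_j(\theta;W')|\le\tfrac K2\|\theta\|^2\|W-W'\| .$$

(c) When $g^j=0$, the loss does not depend on the other entries of $\theta^j$.

We also fix a constant $G\ge\beta$ such that, on this ball,

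$$|\langle\theta^j,\nabla_{\theta^j}\mathcal L(W)\rangle|\le G|g^j|\,\|\theta^j\|. \tag{3}$$

The value $G=2\Lambda$ always works. Indeed, (b) bounds the derivative in the gate by $\Lambda\|\theta^j\|$, while (a) and (c) bound the gradient in the other entries by $\Lambda|g^j|$.

**Remark 1.** Condition (b) does not require a homogeneous network. Suppose that (a) holds, that $\nabla^2\mathcal L$ is $K$-Lipschitz, and that $\nabla_{\theta^j}\mathcal L=0$ whenever $\theta^j=0$. Let $W^{(t)}$ be $W$ with $\theta^j$ multiplied by $t$. Then (b) holds with $q_j(\theta;W)=\frac12\int_0^1\theta^\top\nabla^2_{\theta^j}\mathcal L(W^{(t)})\,\theta\,dt$.

**Theorem 1** (Sparsity and accuracy of the path). *Suppose that Assumption 1 holds, $F(W_0)\le\beta R^2/8$, $\mu\le\beta$ and $\eta\le1/(20\Lambda)$. Fix an integer $T\ge1/(\beta\eta)$ and $\delta\in(0,1)$. Define*

$$\xi=\mu\Big(\frac{\beta}{60G}\Big)^2,\qquad \ell=\log\big(6mT\sqrt{\beta\nu}\big),\qquad H=\Big\lceil\frac{2\ell}{\eta\xi}\Big\rceil,$$

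$$\omega=\frac{\xi^3}{48K^2\ell},\qquad N=\frac{2\beta R^2}{\omega}+3\log\frac1\delta+5 .$$

*Let $\tau\ge6aR\ell(\mu/\xi)(N+1)^{1-1/a}$. Let the gradient errors and their restrictions to neurons satisfy*

$$\|\chi_k\|\le\varsigma R,\qquad\|\chi_k^j\|\le\varsigma\|\theta_k^j\|,\qquad\text{where }\varsigma=\frac{\xi}{8(T+H)}. \tag{4}$$

*Then (i) and (ii) hold together with probability at least $1-2\delta$.*

*(i) For every $k\le T$,*

$$|S_k|\le\frac{8D_{k+H}}{\omega}+7\log\frac1\delta+10\le3N .$$

*With exact gradients, $D_{k+H}\le\bar{\mathcal L}(P_0)-\bar{\mathcal L}(P_{k+H})$.*

*(ii) The gate residuals satisfy*

$$\frac1T\sum_{k<T}\|y_k\|^2\le4\nu R\Big(m^{\frac12-\frac1a}N^{\frac1a}\tau+3R\sqrt{\beta\nu}\Big)\sqrt{\frac{\beta}{\eta T}} .$$

*(iii) If also $\tau\ge\eta\mu Rk_0/\sqrt\delta$, then with probability at least $1-\delta$,*

$$F(\widetilde W_k)\le F(W_{k_0}^{\rm dense})+\mu R^2+2\Lambda R\|y_k\|\qquad\text{for all }k_0\le k\le T .$$

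Part (i) says that the convex penalty $\Omega$ acts along the path like an $\ell_0$ penalty: neurons are paid for by a decrease of order $\omega$ each. From now on, $O(\cdot)$ hides constants that depend only on $\beta,R,\Lambda,K,G$.

**Corollary 1** (Early stopping). *Suppose that Assumption 1 holds and $F(W_0)\le\beta R^2/8$. Let $\varepsilon,\delta\in(0,\frac12]$, $k_0\ge0$ and $\ell_*=\log\frac{m(k_0+2)}{\varepsilon\delta}$. Take $a=2$, $\eta=1/(20\Lambda)$ and $\nu=\max(1/\beta,2R^2/\varepsilon)$. Stop at the first $k\ge k_0$ with $\|y_k\|\le\varepsilon/(4\Lambda R)$. For a suitable $\tau$, with probability at least $1-\delta$,*

$$k=O\big(\varepsilon^{-12}\ell_*^4+\varepsilon^{-7}\delta^{-1}k_0^2\ell_*\big),\qquad |S_k|=O(\varepsilon^{-3}\ell_*),\qquad F(\widetilde W_k)\le F(W^{\rm dense}_{k_0})+\varepsilon .$$

*For $2\le a\le m$, the same holds with the bound on $k$ multiplied by $a^2m^{1-2/a}$.*

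Any guarantee on the objective reached by dense training therefore transfers to the ticket. One may also start from a trained network and take $k_0=0$.

## 5 Applications of DessiLBI

### 5.1 Pruning Neurons and Layers

Partition the neurons into blocks $I_1,\dots,I_L$, and consider the residual network

$$h^0=x,\qquad h^l=h^{l-1}+\sum_{j\in I_l}U_j(\theta^j,h^{l-1}),\qquad\mathcal L(W)=\mathbb E\,\phi(y,h^L). \tag{5}$$

The expectation is over any empirical or population distribution of $(x,y)$ with $\|x\|\le1$. Each neuron has one of the forms

$$U_j=g\,o_j\,\|\theta\|\,\sigma\Big(\frac{\langle w,h\rangle}{\|\theta\|}\Big),\ \ \theta=(g,w),\qquad\text{or}\qquad U_j=g\,o\,\sigma\Big(\frac{\langle w,h\rangle}{\|\theta\|}\Big),\ \ \theta=(g,o,w),$$

with $U_j=0$ at $\theta=0$. In the first form, $o_j$ is a fixed unit vector. For the softplus $\sigma(t)=s\log(1+e^{t/s})$, this form is within $s\|\theta\|^2$ of the ReLU neuron $g\,o_j\langle w,h\rangle_+$. The second form is a normalized neuron whose output vector is trained too.

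Assume that $\sigma\in C^2$, that $\phi\ge0$, and that $|\sigma''|\le1/s$. Let $c_0$ bound $|\sigma(0)|$, $|\sigma'|$, $\phi(y,0)$, $\|\nabla\phi(y,0)\|$ and the Lipschitz constant of $\nabla\phi(y,\cdot)$.

**Proposition 1.** *The network (5) satisfies Assumption 1 with constants that depend only on $c_0,s,\beta$. They can be chosen so that $F(W_0)+1\le\beta R^2/8$ whenever $\|W_0\|\le1$. For $L=1$, the constants $R,K,G$ do not depend on $s$.*

The condition $\|W_0\|\le1$ is the mean-field scaling, in which neurons have norm about $m^{-1/2}$. Corollary 1 counts neurons over all blocks. Hence all but $O(\log m)$ residual blocks are removed entirely, a form of the layer pruning observed in [1].

### 5.2 Tickets of Size Independent of the Network

A *restart* deletes the pruned neurons, sets $Z=\Gamma=0$, draws new thresholds, and continues from the ticket.

**Corollary 2.** *Suppose that Assumption 1 holds and $F(W_0)+1\le\beta R^2/8$. Let $\varepsilon,\delta\in(0,\frac12]$. With probability at least $1-\delta$, DessiLBI with restarts returns a network $\widetilde W$ with*

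$$O\Big(\varepsilon^{-3}\log\frac1{\varepsilon\delta}\Big)\ \text{neurons}\qquad\text{and}\qquad F(\widetilde W)\le F(W_0)+\varepsilon .$$

*The total number of iterations is polynomial in $1/\varepsilon$ and $\log(m/\delta)$.*

Here $W_0$ may be a trained dense network or the ticket of Corollary 1.

### 5.3 Batch DessiLBI

**Corollary 3.** *Let $\mathcal L$ be the population risk of (5), and let $\|W_0\|\le1$. Compute each gradient from $b\ge8\Lambda^2\varsigma^{-2}\log(2mT/\delta)$ fresh samples. Then Theorem 1 and Corollary 1 hold with the failure probability increased by $\delta$.*

For $a=2$ and fixed $\varepsilon,\delta,k_0$, the total number of samples is polylogarithmic in $m$.

### 5.4 Sharpness

**Proposition 2.** *(a) For any $m$, $K$ and $\mu\le\beta$, there is an instance of Assumption 1 with $\Lambda=G=3\beta$ in which all $m$ neurons are eventually activated, although $\bar{\mathcal L}(P_0)-\inf\bar{\mathcal L}=\frac76m\mu^3/K^2$. Thus $\omega$ is optimal up to a constant times $\ell$.*

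*(b) Corollary 1 is false if all thresholds are equal.*

## 6 Conclusion

On gated networks, early-stopped DessiLBI with randomized thresholds finds a subnetwork of logarithmic size that matches the regularized loss of dense training, on any bounded data. The result concerns the ticket with its trained weights and makes no claim about rewinding to initialization. It uses smoothness and weight decay, and its constants deteriorate quickly as $\beta\to0$. Three questions remain open: whether gates can be dispensed with, whether random initialization can replace random thresholds, and whether the factor $\log m$ is necessary in a single run.

## Appendix A: Proof of Theorem 1

Let $z_k^j$ be the entry of $Z_k$ at gate $j$. The activation time of neuron $j$ is $k_j=\min\{k:|z_k^j|>\tau_j\}$. Put

$$\bar R=3R\sqrt{\beta\nu},\qquad\varepsilon_0=\frac R{mT}=2\bar Re^{-\ell}.$$

We will use $\ell>1$, $\eta\mu\le1/20$, $\xi/\mu\le1/3600$ and $H\le3\ell/(\eta\xi)$. Lemmas 1–3 are deterministic and hold for all positive thresholds.

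### A.1 Sufficient Descent Property

**Lemma 1.** *For $k<T+H$,*

$$\bar{\mathcal L}(P_{k+1})\le\bar{\mathcal L}(P_k)-\frac1{2\eta}\|P_{k+1}-P_k\|^2+\eta\|\chi_k\|^2, \tag{6}$$

*and the error terms sum to at most $\mu R^2/4$. For $k\le T+H$,*

$$D_k\le\beta R^2/2,\qquad\|W_k\|\le R,\qquad\|P_k\|\le\bar R,\qquad\|\nabla\mathcal L(W_k)\|\le\Lambda R .$$

*Proof.* The bound on the errors follows from (4). Also $\bar{\mathcal L}(P_0)\le2F(W_0)\le\beta R^2/4$. Suppose that (6) holds before time $k$. Then $\bar{\mathcal L}(P_k)+D_k\le\beta R^2/2$. This gives $\|W_k\|\le R$ and $\|W_k-\Gamma_k\|\le R\sqrt{\beta\nu}$, and hence $\|P_k\|\le\bar R$.

Moving a distance $R$ from $W_k$ against the gradient gives

$$0\le\mathcal L(W_k)-R\|\nabla\mathcal L(W_k)\|+\Lambda R^2/2,$$

so $\|\nabla\mathcal L(W_k)\|\le\Lambda R$. Consequently $\|W_{k+1}-W_k\|\le4\eta\Lambda R\le R$. The step thus stays in the ball of Assumption 1, where $\nabla\bar{\mathcal L}$ is $4\Lambda$-Lipschitz.

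Write $\Delta$ for the increment at step $k$. Since $Z_k-\Gamma_k\in\partial\Omega(\Gamma_k)$, monotonicity gives $\langle\Delta Z,\Delta\Gamma\rangle\ge\|\Delta\Gamma\|^2$. Therefore

$$\langle\nabla\bar{\mathcal L}(P_k),\Delta P\rangle\le-\frac1\eta\|\Delta P\|^2-\langle\chi_k,\Delta W\rangle\le-\frac3{4\eta}\|\Delta P\|^2+\eta\|\chi_k\|^2 .$$

Adding the Taylor remainder $2\Lambda\|\Delta P\|^2$ proves (6) at time $k$. ∎

### A.2 Monotonicity of the Growth Rate

Fix a neuron $j$ and drop its index. Let $\gamma_k$ and $u_k$ be the restrictions of $\Gamma_k$ and $Z_k-\Gamma_k$ to this neuron, and put $p_k=(\theta_k,\gamma_k)$. The vector $u_k$ is a subgradient at $\gamma_k$ of a norm. Hence

$$\langle u_k-u_i,\gamma_k\rangle\ge0\qquad\text{for all }i,k. \tag{7}$$

By (4), there is a symmetric matrix $A_k$ with $A_k\theta_k=\chi_k^j$ and operator norm at most $\varsigma$, namely a multiple of a reflection. Define the 2-homogeneous function

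$$e_k(\theta,\gamma)=q_j(\theta;W_k)+\tfrac12\theta^\top A_k\theta+\tfrac\beta2\|\theta\|^2+\tfrac\mu2\|\theta-\gamma\|^2 .$$

Its gradient is $5\Lambda$-Lipschitz, and (1) gives

$$p_{k+1}-p_k+(0,u_{k+1}-u_k)=-\eta\nabla e_k(p_k). \tag{8}$$

If $p_k=0$, then (1) gives $p_{k+1}=0$. If $p_k\ne0$, define the *growth rate* $\rho_k=-2e_k(p_k)/\|p_k\|^2$. It satisfies $|\rho_k|\le5\Lambda$.

**Lemma 2.** *Let $k<T+H$ and $p_k\ne0$. Put $t=1+\eta\rho_k$ and $v=p_{k+1}-tp_k$. Then $p_{k+1}\neq0$, and $d_k=\langle v,p_{k+1}\rangle/\|p_{k+1}\|^2$ satisfies*

$$\|v\|^2\le d_k\|p_{k+1}\|^2,\qquad(1-d_k)\|p_{k+1}\|\le t\|p_k\|\le\|p_{k+1}\|, \tag{9}$$

$$\rho_{k+1}\ge\rho_k+d_k/\eta-K\|W_{k+1}-W_k\|-2\varsigma. \tag{10}$$

*Proof.* Note that $t\ge3/4$. Let $f(p)=e_k(p)+\rho_k\|p\|^2/2$ and $\Delta u=u_{k+1}-u_k$. Then $f(p_k)=0$, so $\langle p_k,\nabla f(p_k)\rangle=0$ by Euler's identity. By (8), $v=-\eta\nabla f(p_k)-(0,\Delta u)$. Thus (7) gives

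$$\langle p_k,v\rangle=-\langle\gamma_k,\Delta u\rangle\ge0 .$$

It follows that $\|p_{k+1}\|\ge t\|p_k\|$ and that $\langle v,p_{k+1}\rangle=\|v\|^2+t\langle p_k,v\rangle\ge\|v\|^2$. Moreover $(1-d_k)\|p_{k+1}\|^2=t\langle p_k,p_{k+1}\rangle$. With the Cauchy–Schwarz inequality, this proves (9).

Using (7) again,

$$-\eta\langle\nabla f(p_k),v\rangle=\|v\|^2+\langle\Delta u,\gamma_{k+1}\rangle-t\langle\Delta u,\gamma_k\rangle\ge\|v\|^2+t\langle p_k,v\rangle=d_k\|p_{k+1}\|^2 .$$

Now expand $f$ at $tp_k$, where its value is $0$ and its gradient is $t\nabla f(p_k)$. Since $\nabla f$ is $10\Lambda$-Lipschitz,

$$f(p_{k+1})\le\Big(-\frac t\eta+5\Lambda\Big)d_k\|p_{k+1}\|^2\le-\frac{d_k}{2\eta}\|p_{k+1}\|^2 .$$

This says that $-2e_k(p_{k+1})/\|p_{k+1}\|^2\ge\rho_k+d_k/\eta$. Replacing $e_k$ by $e_{k+1}$ changes the left side by at most $K\|W_{k+1}-W_k\|+2\varsigma$. ∎

### A.3 The Cost of an Activation

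**Lemma 3.** *Let $H\le k<T$. If $k_j=k+1$ and $|g_k^j|\ge\varepsilon_0$, then $D_{k+H}-D_{k-H}\ge\omega$.*

*Proof.* Since $p_k\ne0$, all earlier $p_i$ are nonzero, and so are the later ones by Lemma 2. Suppose that the conclusion fails. By Cauchy–Schwarz, the path of $W$ between times $k-H$ and $k+H$ has length at most $\sqrt{4H\eta\omega}\le\xi/(2K)$. Also $4H\varsigma\le\xi/2$. Summing (10) gives

$$\rho_{i'}\ge\rho_i-\xi+\frac1\eta\sum_{l=i}^{i'-1}d_l\qquad(k-H\le i\le i'\le k+H). \tag{11}$$

Let $n=\lceil1/(\eta\mu)\rceil$. Then $n<H$ and $1\le\eta\mu n\le21/20$.

*Step 1: the growth rate is nearly zero.* Suppose that $\rho_k<-2\xi$. By (11), $\rho_i<-\xi$ on $[k-H,k]$, and $\sum_{i=k-H}^{k-1}d_i\le5\eta\Lambda\le1/4$. Then (9) gives

$$\|p_k\|\le\tfrac43(1-\eta\xi)^H\bar R\le\tfrac43e^{-2\ell}\bar R<\varepsilon_0,$$

a contradiction. So $\rho_k\ge-2\xi$, and $\rho_i\ge-3\xi$ on $[k,k+H]$. In particular, $\|p_{k+n}\|\ge(1-3\eta\xi)^n\varepsilon_0\ge\varepsilon_0/2$.

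Suppose next that $\rho_{k+n}>2\xi$. Then $\rho_i>\xi$ on $[k+n,k+H]$, and

$$\|p_{k+H}\|\ge(1+\eta\xi)^{H-n}\varepsilon_0/2>e^\ell\varepsilon_0/2=\bar R .$$

Here we used $(H-n)\log(1+\eta\xi)\ge0.9(2\ell-0.01)>\ell$. This contradicts Lemma 1, so $\rho_{k+n}\le2\xi$. By (11),

$$|\rho_i|\le3\xi\ \text{ on }[k,k+n],\qquad\sum_{i=k}^{k+n-1}d_i\le5\eta\xi .$$

*Step 2: the neuron barely moves for $n$ steps.* By (9) and Step 1, $\|p_i\|\le1.01\|p_k\|$ on $[k,k+n]$, and

$$\|p_{i+1}-p_i\|\le\sqrt{d_i}\,\|p_{i+1}\|+3\eta\xi\|p_i\|\qquad(k\le i<k+n).$$

These increments sum to at most $1.01(\sqrt{5\eta\xi n}+3\eta\xi n)\|p_k\|\le3\sqrt{\xi/\mu}\,\|p_k\|$. Hence

$$\|p_i-p_k\|\le r:=\frac{\beta}{20G}\|p_k\|\qquad(k\le i\le k+n). \tag{12}$$

*Step 3: $\|p_k\|\le2\|\theta_k\|$.* We claim that $\|\gamma_k\|\le\|\theta_k\|+5r$. If $\gamma_{k+n}=0$, this follows from (12). Otherwise, let $\hat\gamma=\gamma_{k+n}/\|\gamma_{k+n}\|$. By (7), (12) and the update of $Z$,

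$$-r\le\langle\hat\gamma,\gamma_{k+n}+u_{k+n}-\gamma_k-u_k\rangle=\eta\mu\sum_{i=k}^{k+n-1}\langle\hat\gamma,\theta_i-\gamma_i\rangle\le\eta\mu n\big(\|\theta_k\|-\|\gamma_k\|+4r\big).$$

Since $\eta\mu n\ge1$, the claim follows. Thus $\|p_k\|\le\sqrt2\|\theta_k\|+5r$. As $5r\le\|p_k\|/4$, we obtain $\|p_k\|\le2\|\theta_k\|$.

*Step 4: the gate is not small.* We have $\rho_k\ge-2\xi$. By Step 3, Euler's identity and (3),

$$8\xi\|\theta_k\|^2\ge2e_k(p_k)\ge(\beta-\varsigma)\|\theta_k\|^2-G|g_k|\,\|\theta_k\| .$$

Hence $|g_k|\ge\beta\|\theta_k\|/(2G)\ge5r$.

*Step 5: the activation forces movement.* Assume that $z_{k+1}>\tau_j$; the other sign is symmetric. Since $z_k\le\tau_j$ and $z_{k+1}=z_k+\eta\mu g_k$, the gate $g_k$ is positive. The gate entry of $\Gamma_k$ is zero. So (12) shows that, on $[k,k+n]$, the gate entry of $\Gamma_i$ has absolute value at most $r$, while $g_i\ge4r$. It follows that

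$$z_{k+n}\ge z_{k+1}+3r\eta\mu(n-1)>\tau_j+r .$$

The gate entry of $\Gamma_{k+n}$ therefore exceeds $r$, a contradiction. ∎

### A.4 Counting Activations: Proof of (i)

Define

$$M_k^j=\max_{i\le\min(k,k_j)}|z_i^j|,\qquad\Phi_k=\sum_j(M_k^j/\tau)^a,\qquad\varphi_k^j=(M_{k+1}^j/\tau)^a-(M_k^j/\tau)^a .$$

**Activation probabilities.** Let $\mathcal F_k$ record $S_0,\dots,S_k$ and the thresholds of the neurons in $S_k$. It determines the iterates up to time $k$, as well as $Z_{k+1}$ and all $\varphi_k^j$. By induction and the memoryless property, given $\mathcal F_k$, the variables $X_j-(M_k^j/\tau)^a$ for $j\notin S_k$ are independent standard exponentials. So these neurons are activated at time $k+1$ independently, with probabilities $1-e^{-\varphi_k^j}$. For $j\in S_k$ we have $\varphi_k^j=0$.

**Slow growth of $\Phi$.** We have $0\le M_{k+1}^j-M_k^j\le\eta\mu|g_k^j|$. Since $a\ge2$, the quantity $\Phi_k^{1/a}=\|M_k\|_a/\tau$ grows by at most $\eta\mu R/\tau$ per step. If $\Phi_k\le N$, the condition on $\tau$ and concavity give

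$$\frac{2H\eta\mu R}{\tau}\le\frac1a(N+1)^{\frac1a-1}\le(\Phi_k+1)^{\frac1a}-\Phi_k^{\frac1a}.$$

Therefore

$$\Phi_k\le N\quad\Longrightarrow\quad\Phi_{k'}\le\Phi_k+1\quad\text{for }k\le k'\le\min(k+2H,T). \tag{13}$$

**Marked steps.** Call step $k$ *open* if none of the previous $2H-1$ steps is marked. Call it *marked* if it is open and some $j$ has $k_j=k+1$ and $|g_k^j|\ge\varepsilon_0$. Let $B_k$ be the number of marked steps before $k$. Marked steps are at least $2H$ apart, so at most one precedes step $H$. The windows of Lemma 3 around the others are disjoint. Hence

$$B_k\le1+D_{k+H}/\omega\qquad(k\le T). \tag{14}$$

Let $k^*$ be the first $k\le T$ with $\Phi_k>N$, or $T$ if there is none. For $k\le k^*$, split $\Phi_k=\sum_{i<k}\sum_j\varphi_i^j$ into three parts.

1. *Terms with $|g_i^j|<\varepsilon_0$.* By (13) and the mean value theorem, each is at most $a(N+1)^{1-1/a}\eta\mu\varepsilon_0/\tau\le1/(mT)$. They total at most $1$.

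2. *Other terms at steps that are not open.* By (13), they total at most $B_k$.

3. *Other terms at open steps.* Let $x_i$ be their sum at step $i$, with $x_i=0$ if the step is not open. By (13), $x_i\le1$. Given $\mathcal F_i$, step $i$ is marked with probability $1-e^{-x_i}\ge(1-e^{-1})x_i$. So
$$\mathbb E\big[e^{-(B_{i+1}-B_i)}\mid\mathcal F_i\big]\le1-(1-e^{-1})^2x_i\le e^{-x_i/3}.$$
Thus $\exp(\frac13\sum_{i<k}x_i-B_k)$, stopped at $k^*$, is a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, it stays below $1/\delta$ with probability at least $1-\delta$. On that event, these terms total at most $3B_k+3\log(1/\delta)$.

On the same event, (14) and Lemma 1 give

$$\Phi_k\le\frac{4D_{k+H}}\omega+3\log\frac1\delta+5\le N\qquad(k\le k^*). \tag{15}$$

So $k^*=T$, and (15) holds for all $k\le T$.

Finally, $\exp(|S_k|-2\Phi_k)$ is also a supermartingale, because $1+(e-1)(1-e^{-\varphi})\le e^{2\varphi}$. With probability at least $1-\delta$, therefore, $|S_k|\le2\Phi_k+\log(1/\delta)$ for all $k\le T$. Together with (15) and (6), this proves (i).

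### A.5 Accuracy of the Ticket: Proofs of (ii) and (iii)

**Part (ii).** Let $z_k\in\mathbb R^m$ collect the gate entries of $Z_k$. The entry of $Z_k-\Gamma_k$ at gate $j$ has absolute value $\min(|z_k^j|,\tau_j)\le M_k^j$. By (15) and Hölder's inequality,

$$\|z_k\|\le\|M_k\|_2+\bar R\le Z_*:=m^{\frac12-\frac1a}N^{\frac1a}\tau+\bar R\qquad(k\le T).$$

Since $z_{k+1}-z_k=\eta\mu y_k$ and $z_0=0$, summation by parts gives

$$\eta\mu\sum_{k<T}\|y_k\|^2=\langle y_{T-1},z_T\rangle-\sum_{k=1}^{T-1}\langle y_k-y_{k-1},z_k\rangle\le Z_*\Big(\|y_0\|+2\sum_{k=1}^{T-1}\|y_k-y_{k-1}\|\Big).$$

We have $\|y_0\|\le R$. By Cauchy–Schwarz, the last sum is at most $\sqrt2\sqrt{2\eta TD_T}\le R\sqrt{2\beta\eta T}$. As $\beta\eta T\ge1$, the right side is at most $4RZ_*\sqrt{\beta\eta T}$. This proves (ii).

**Part (iii).** Setting the pruned gates to zero moves $W_k$ by at most $\min(\|y_k\|,R)$. By Lemma 1 and smoothness, this raises $\mathcal L$ by at most $2\Lambda R\|y_k\|$. By Assumption 1(c), deleting the rest of those neurons leaves $\mathcal L$ unchanged. The norm does not increase, so

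$$F(\widetilde W_k)\le F(W_k)+2\Lambda R\|y_k\|. \tag{16}$$

The dense run does not depend on the thresholds. Up to time $k_0$, it coincides with (1) for sufficiently large thresholds, so it obeys Lemma 1. Let $b_j=\eta\mu\sum_{k<k_0}|g_k^{j,\rm dense}|$. Then $\|b\|_a\le\eta\mu Rk_0\le\tau\sqrt\delta$, and

$$\mathbb P(\tau_j<b_j\text{ for some }j)\le\sum_j(b_j/\tau)^a\le\delta .$$

The other groups have threshold $\tau\ge\eta\mu Rk_0$. Outside this event, induction gives $\Gamma_k=0$ and $W_k=W_k^{\rm dense}$ for $k\le k_0$. For $k_0\le k\le T$, Lemma 1 then yields

$$F(W_k)\le\bar{\mathcal L}(P_{k_0})+\mu R^2/4\le F(W_{k_0}^{\rm dense})+\mu R^2 .$$

With (16), this proves (iii) and completes the proof of Theorem 1. ∎

## Appendix B: Proofs of the Corollaries and Propositions

### B.1 Proof of Corollary 1

Apply Theorem 1 with $\delta/3$ and the smallest $\tau$ allowed by both of its conditions. Take

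$$T=\Big\lceil Ca^2m^{1-2/a}\big(\varepsilon^{-12}\ell_*^4+\varepsilon^{-7}\delta^{-1}k_0^2\ell_*\big)\Big\rceil$$

for a large constant $C$, and put $\ell'=\ell_*+\log C$. Then $\ell=O(\ell')$, $N=O(\varepsilon^{-3}\ell')$, and

$$Z_*^2=O\Big(a^2m^{1-2/a}\big(\varepsilon^{-6}\ell'^4+\varepsilon^{-1}\delta^{-1}k_0^2\ell'\big)\Big).$$

The right side of (ii) is $O(\varepsilon^{-1}Z_*/\sqrt T)=O(\varepsilon^2\log^2C/\sqrt C)$. For $C$ large, it is at most $\varepsilon^2/(32\Lambda^2R^2)$, and $T\ge\max(2k_0,1/(\beta\eta))$. Some $k\in[k_0,T)$ then meets the stopping rule. Parts (i) and (iii) give the other claims, since $\mu R^2\le\varepsilon/2$. ∎

### B.2 Proof of Proposition 1

Both neuron forms satisfy Assumption 1(c), and

$$\|U_j\|\le c_0|g|\,\|\theta\|(1+\|h\|).$$

Hence $1+\|h^l\|\le2e^{c_0\|W\|^2}$. This bounds $F(W_0)$ in terms of $c_0$ and $\beta$, and we choose $R$ accordingly. Below, $\|W\|\le2R$, and $C$ denotes constants that depend only on $c_0,s,R$.

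Each neuron equals $\|\theta\|^2\psi(\theta/\|\theta\|,h)$ for some function $\psi$. For bounded arguments, the derivatives of $\psi$ up to order two have operator norms bounded independently of dimension. Thus

$$\|\partial_\theta^i\partial_h^{i'}U_j\|\le C\|\theta\|^{2-i}\qquad(i+i'\le2,\ \theta\ne0). \tag{17}$$

In particular, $U_j$ is continuously differentiable, including at $\theta=0$.

Let $\pi^L=\nabla\phi(y,h^L)$ and $\pi^{l-1}=(I+\sum_{j\in I_l}\partial_hU_j)^\top\pi^l$ be the backpropagated vectors. Put $m_l=\sum_{j\in I_l}\|\theta^j\|^2$. Since $\sum_lm_l\le4R^2$, we have $\|\pi^l\|\le C$.

Move $W$ along a segment at unit speed, and put $n_l=\sum_{j\in I_l}\|\theta^j\|\|\dot\theta^j\|$. Then $\sum_ln_l\le2R$. Almost everywhere on the segment, (17) gives

$$\|\dot h^l\|\le(1+Cm_l)\|\dot h^{l-1}\|+Cn_l,$$

$$\|\dot\pi^{l-1}\|\le(1+Cm_l)\|\dot\pi^l\|+Cm_l\|\dot h^{l-1}\|+Cn_l .$$

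Also $\dot h^0=0$ and $\|\dot\pi^L\|\le c_0\|\dot h^L\|$. Iterating shows that every $h^l$ and $\pi^l$ is $C$-Lipschitz in $W$.

For $j\in I_l$, define

$$q_j(\theta;W)=\mathbb E\big\langle\pi^l(W),\,U_j(\theta,h^{l-1}(W))\big\rangle .$$

The chain rule, (17) and the Lipschitz bounds give Assumption 1(b). They also give

$$\|\nabla_{\theta^j}\mathcal L(W)-\nabla_{\theta^j}\mathcal L(W')\|\le C\big(\|\theta^j-\theta'^j\|+\|\theta^j\|\|W-W'\|\big).$$

Squaring and summing over $j$ proves Assumption 1(a). Inequality (3) follows from Euler's identity and the bound on $\|U_j\|$.

For $L=1$, the input $h^0$ is fixed. The bounds on $K$ and $G$ then use only $U_j$ and $\partial_\theta U_j$, which do not involve $\sigma''$. ∎

### B.3 Proof of Corollary 2

Deleting neurons preserves Assumption 1 with the same constants. Let $n_*=C\big(\varepsilon^{-3}\log\frac1{\varepsilon\delta}\big)^4$, with $C$ large enough that $n_*\ge e^2$. While the current number $n$ of neurons exceeds $n_*$, apply Corollary 1 with $k_0=0$, accuracy $\varepsilon/(2\log n)$ and failure probability $\delta/(2\log n)$. For $C$ large, a successful round leaves

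$$O\Big(\varepsilon^{-3}\log^4n\,\log\frac1{\varepsilon\delta}\Big)\le\sqrt n$$

neurons. So $\log n$ at least halves in each successful round, and the values $1/\log n$ over these rounds sum to at most $1$.

Finish with one round of accuracy $\varepsilon/2$ and failure probability $\delta/2$. It leaves $O(\varepsilon^{-3}\log\frac{n_*}{\varepsilon\delta})=O(\varepsilon^{-3}\log\frac1{\varepsilon\delta})$ neurons. The increases of $F$ total at most $\varepsilon$, so every round starts with $F\le\beta R^2/8$. The failure probabilities total at most $\delta$. The bound on the iterations follows from Corollary 1. ∎

### B.4 Proof of Corollary 3

We use the following inequality [19]. If $Y_1,\dots,Y_b$ are independent, centered vectors in a Hilbert space with $\|Y_i\|\le c$, then

$$\mathbb P\Big(\Big\|\frac1b\sum_iY_i\Big\|>t\Big)\le2e^{-bt^2/(2c^2)}.$$

By Proposition 1 applied to a single sample, each sample gradient in $\theta^j$ has norm at most $\Lambda\|\theta^j\|$. Given $W_k$, therefore, $\|\chi_k^j\|>\varsigma\|\theta_k^j\|$ has probability at most $\delta/(mT)$. All weights of (5) belong to neurons, so the bounds on the $\chi_k^j$ imply $\|\chi_k\|\le\varsigma R$.

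Replace the error by zero whenever (4) fails. Theorem 1 applies to this modified run. It agrees with the actual run up to time $T$ with probability at least $1-\delta$. ∎

### B.5 Proof of Proposition 2

In both examples, each neuron consists of its gate alone and the gradients are exact.

(a) Let $c(g)=\min(K|g|-\beta-2\mu,0)$. Let $\mathcal L(W)=\sum_jf(g^j)$, where $f'(g)=c(g)g$ and $f$ vanishes at infinity. Assumption 1 holds for every $R$, with $q_j(\theta;W)=c(g^j)\theta^2/2$ and $\Lambda=G=3\beta$.

Start from $g_0^j=\mu/K$. Then $c(g_0^j)+\beta+\mu=0$, so each gate stays fixed until it is activated. Meanwhile $z^j$ grows linearly, so every gate is eventually activated.

On $|g|\le(\beta+2\mu)/K$, we have

$$f(g)+\beta g^2/2=f(0)+K|g|^3/3-\mu g^2,$$

and outside this interval the left side increases with $|g|$. Its minimum is $f(0)-\frac43\mu^3/K^2$. Each neuron contributes $f(0)-\frac16\mu^3/K^2$ to $\bar{\mathcal L}(P_0)$. The difference is $\frac76\mu^3/K^2$ per neuron.

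(b) Let $\mathcal L(W)=(\|W\|^2-1)^2/4$, $\beta=1/4$ and $g_0^j=m^{-1/2}$. Assumption 1 holds with $q_j(\theta;W)=(\|W\|^2-1)\theta^2/2$ and constants independent of $m$. With equal thresholds, all neurons remain identical, so every ticket is empty or contains all $m$ neurons. The empty ticket has $F=1/4$, whereas $F(W_0)=1/8$. For $k_0=0$, $\varepsilon<1/8$ and large $m$, no ticket satisfies the conclusion of Corollary 1. ∎
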